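# Strategyproof Classification Under Metric Losses: A Tale of Two Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker must choose a constant hypothesis from labels reported by selfish agents, each of which may control arbitrarily many data points. With two labels, the best approximation ratio of a strategyproof mechanism is known to be 3 without randomization and 2 with it. We determine how far these guarantees extend. The labels may come from any metric space, and the hypotheses may be any set of at least two labels over which empirical risk minimizers exist. Only two cases occur. If the hypotheses form a median space on which every risk function is single-peaked, the optimal ratios are again 3 and 2. Otherwise, for every vector of agent weights, a dictator is an optimal deterministic mechanism and a random dictator is an optimal randomized one. For $n$ agents of equal weight the ratios are then exactly $2n-1$ and $3-2/n$.

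## Introduction

Agents that supply the data for a decision, and are then bound by it, have a reason to distort the data. Meir, Procaccia and Rosenschein (2008) measured the cost of removing this incentive when there are two labels and two constant hypotheses. Deterministic mechanisms lose a factor of 3. Following a random agent also loses a factor that tends to 3, but a more careful lottery loses only 2.

That lottery gives a small minority less than its proportional share of influence. We ask for which problems this can be done, and whether some problems allow only a partial improvement, such as a ratio of 2.5. For constant hypotheses and metric losses we answer both questions.

### Motivating Examples

Suppose that regional offices report field observations, and headquarters adopts one course of action. With the options "proceed" and "retreat", the ratio 2 is achievable. Now add the option "hold". If it lies between the other two, so that choosing it is never more than half an error, the ratio 2 survives. If all errors count equally, nothing improves on following a random office.

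Alternatively, suppose that a regulator must approve or reject each of two products. If the two decisions are unconstrained, the ratio is 2. If the second product may be approved only together with the first, the three remaining decisions still form a path, but the ratio becomes 3. Thus the answer depends both on the hypotheses and on the labels that lie outside them.

### Overview of Models and Results

Labels lie in a metric space $Y$, the loss is the distance, and the hypotheses form a subset $C\subseteq Y$. We assume only that $|C|\ge2$ and that every dataset has a risk minimizer in $C$. We call the problem *tame* if $C$ is a median space and all risk functions are single-peaked on it.

Tame problems admit a deterministic 3-approximation and a randomized 2-approximation. Our main result is the converse, in a strong form. Suppose that a strategyproof mechanism beats the best random dictator by any margin, for even one vector of weights, on datasets of unbounded size. Then the problem is tame. Consequently, when the number of agents is unrestricted, no such problem has an optimal randomized ratio strictly between 2 and 3.

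We then make the criterion explicit in two settings. When $C=Y$, the problem is tame exactly when $Y$ is a median space. For binary classification over a finite shared input set, with repeated inputs allowed, the tame concept classes are exactly the products of two-function classes.

### Related Work

Dekel, Fischer and Procaccia (2008) proved the tight deterministic ratio 3 for constant functions on the real line. For binary classification with shared inputs, Meir, Procaccia and Rosenschein (2012) obtained the upper bounds $2n-1$ and, for equal weights, $3-2/n$. The closest lower bound to ours is that of Meir et al. (2011), who showed that $3-2/n$ is tight and also improved the lottery for weighted agents. Their bound is a worst case over concept classes, proved by constructing a hard class. Ours identifies all the hard classes, for all metric losses, and is exact for every weight vector. Balkanski and Zhu (2024) study related models with advice.

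For agents with a single location, Feldman, Fiat and Golomb (2016) obtain the ratio 2 for candidates on a line. They also prove a lower bound tending to 3 in high dimension, for mechanisms that see only favorite candidates. We do not restrict what the mechanism sees.

Gibbard (1977) and Hylland (1980) characterize random dictatorship on unrestricted domains; see also Dutta, Peters and Sen (2007). Our preference domains are restricted by the metric, and we do not use these theorems. Nehring and Puppe (2007) identified the role of median spaces for deterministic rules on rich single-peaked domains. In our lower bound, single-peakedness is a conclusion, and the mechanism need only be truthful in expectation.

Our upper bounds adapt known mechanisms, which we credit as they appear. The main contribution is the lower bound.

## A Metric Setting

Let $I=\{1,\dots,n\}$ be the agents, with $n\ge2$. Let $(Y,d)$ be a metric space of labels, and let $C\subseteq Y$, with $|C|\ge2$, be the permitted constant hypotheses. Since the hypotheses are constant, we suppress the input points.

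Agent $i$ holds a private list $S_i=(y_{i,1},\dots,y_{i,m_i})$ of labels. Its size is public, and the agent's *weight* is $w_i=m_i/\sum_jm_j$. The subjective and global risks of $c\in C$ are

$$R_i(c)=\frac1{m_i}\sum_{j=1}^{m_i}d(c,y_{i,j}),\qquad R(c)=\sum_iw_iR_i(c).$$

We assume throughout that every finite list of labels has a risk minimizer in $C$, and we write $r^*=\min_{c\in C}R(c)$.

A mechanism maps reported lists to a possibly random element of $C$, without payments. It is *strategyproof* (SP) if no agent can lower its expected subjective risk by misreporting, whatever the others report. It is an *$\alpha$-approximation* if its expected global risk is at most $\alpha r^*$.

**Remark 1.** Without the assumption on minimizers, no SP mechanism has a finite ratio, even for equal weights. Give all agents the same list, and replace their reports one at a time by copies of some $c\in C$. By SP, the expected risk on the original list never decreases, and a finite ratio forces the final outcome to be $c$. As $c$ is arbitrary, the original outcome attains the infimum of the risk.

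For $a,b\in C$, let $[a,b]=\{v\in C:d(a,v)+d(v,b)=d(a,b)\}$.

**Definition 2.** The problem $(Y,C)$ is *tame* if both of the following hold.

1. $C$ is a *median space*: for all $a,b,c\in C$, the set $[a,b]\cap[b,c]\cap[a,c]$ consists of exactly one point, denoted $\mathrm{med}(a,b,c)$.
2. Risks are *single-peaked*: whenever $a$ minimizes the risk $R$ of a list of labels, $x\in C$ and $y\in[a,x]$, we have $R(y)\le R(x)$.

Fix a positive rational weight vector $w$. Let $\rho_{\rm det}(w)$ and $\rho_{\rm rand}(w)$ be the infima of the ratios that deterministic and randomized SP mechanisms guarantee on all datasets, of all sizes, with these weights. Put $\Gamma(w)=\sum_i w_i/(1-w_i)$.

**Theorem 3.** *Let $Y$ be a metric space, and let $C\subseteq Y$ have at least two points and contain a risk minimizer for every finite list of labels.*

*(a) If $(Y,C)$ is tame, then $\rho_{\rm det}(w)\le3$ and $\rho_{\rm rand}(w)\le2$ for every $w$, with equality for $w=(\frac12,\frac12)$.*

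*(b) Otherwise, for every $w$,*

$$\rho_{\rm det}(w)=\frac2{\max_iw_i}-1,\qquad \rho_{\rm rand}(w)=1+\frac2{\Gamma(w)}.$$

*For equal weights these values are $2n-1$ and $3-2/n$.*

The rest of this section proves the upper bounds. We use one standard fact about median spaces (van de Vel 1993; Chatterji, Druţu and Haglund 2010).

**Fact 4.** *Every finite subset of a median space lies in a finite set $A$ closed under $\mathrm{med}$. For every such $A$ there are $\ell_1,\dots,\ell_r>0$ and a map $x\mapsto(x^1,\dots,x^r)\in\{0,1\}^r$ such that $d(x,y)=\sum_k\ell_k|x^k-y^k|$ on $A$.*

In these coordinates, $v\in[a,b]$ means that every bit of $v$ agrees with $a$ or with $b$. Hence $\mathrm{med}$ is bitwise majority. We also need the usual Helly property.

**Lemma 5.** *Let a nonempty set $A\subseteq\{0,1\}^r$ be closed under bitwise majority of three points, and prescribe bits for some coordinates. If any one or two of the prescriptions can be met in $A$, then all of them can be met together.*

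*Proof.* Use induction on the number of prescriptions. Given three or more, choose three points that meet all of them except possibly the first, the second and the third, respectively. Their majority meets them all. □

Below, $a_i$ is a minimizer of agent $i$'s reported risk, chosen by a fixed tie-breaking rule, and $o$ is a minimizer of $R$. The triangle inequality gives

$$d(a_i,o)\le R_i(a_i)+R_i(o)\le2R_i(o).\tag{1}$$

**Lemma 6.** *Let the problem be tame. Take $A\supseteq\{o,a_1,\dots,a_n\}$ as in Fact 4, with bits named so that $o=(0,\dots,0)$. Let $t_k=\sum_iw_ia_i^k$. Then $\sum_k\ell_kt_k\le2r^*$, and every $x\in A$ satisfies*

$$R(x)\le r^*+\sum_k\ell_kx^k(1-t_k).$$

*Proof.* The first claim is the weighted sum of (1). For the second, let $v=\mathrm{med}(a_i,o,x)$. Single-peakedness gives $R_i(v)\le R_i(o)$. Therefore

$$R_i(x)\le R_i(o)+d(v,x)=R_i(o)+\sum_k\ell_kx^k(1-a_i^k).$$

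Now average with the weights $w_i$. □

### Deterministic Mechanisms

The first mechanism follows the project-and-fit idea of Dekel, Fischer and Procaccia (2008).

**Mechanism 1**

1. Compute $a_1,\dots,a_n$.
2. Return the $x\in C$ that minimizes $\frac12d(a_1,x)+\sum_im_id(a_i,x)$.

**Theorem 7.** *On a tame problem, Mechanism 1 is an SP 3-approximation.*

*Proof.* Let $A_0$ be the closure of $\{a_1,\dots,a_n\}$ under $\mathrm{med}$, and use the coordinates of any finite closed $A\supseteq A_0$. With vote weights $m_1+\frac12,m_2,\dots,m_n$, every coordinate has a strict majority bit. Any two majorities share an agent, so by Lemma 5 some $x\in A_0$ has all the majority bits. It is the unique minimizer in $A$. Since $A$ is arbitrary, it is the unique minimizer in $C$.

Thus each output bit is a nondecreasing function of the corresponding bits of $a_1,\dots,a_n$. Suppose that a lie by agent $i$ changes the output from $x$ to $x'$. Wherever these differ, monotonicity implies that $x$ agrees with the truthful $a_i$. So $x\in[a_i,x']$, and $R_i(x)\le R_i(x')$.

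Finally, in the notation of Lemma 6, $x^k=1$ implies $t_k\ge\frac12$. Hence $R(x)\le r^*+\sum_k\ell_kt_k\le3r^*$. □

### Randomized Mechanisms

The next mechanism samples the limiting outcome of the sequential deliberation process of Fain et al. (2017), who also computed the marginals used below. With two hypotheses it is the proportional-to-squares rule of Anshelevich and Postl (2017).

**Mechanism 2**

1. Draw pairs of agents $(i_1,j_1),(i_2,j_2),\dots$, with all draws independent and distributed according to $w$. Stop at the first $T$ with $i_T=j_T$.
2. Set $x_T=a_{i_T}$. For $s=T-1,\dots,1$, set $x_s=\mathrm{med}(a_{i_s},a_{j_s},x_{s+1})$.
3. Return $x_1$.

**Theorem 8.** *On a tame problem, Mechanism 2 is an SP 2-approximation.*

*Proof.* For fixed draws, each output bit is a nondecreasing function of the input bits. Strategyproofness follows as in Theorem 7.

Bit $k$ of the output is the common bit of the first pair that agrees in coordinate $k$. It therefore equals 1 with probability $q_k=t_k^2/(t_k^2+(1-t_k)^2)$. Since $2t(1-t)\le t^2+(1-t)^2$, we have $q_k(1-t_k)\le t_k/2$. Lemma 6 now bounds the expected risk by $2r^*$. □

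For other problems we use dictators, as in Meir et al. (2011).

**Proposition 9.** *For every problem, $\rho_{\rm det}(w)\le2/\max_iw_i-1$ and $\rho_{\rm rand}(w)\le1+2/\Gamma(w)$.*

*Proof.* Returning $a_i$, for an agent $i$ chosen independently of the labels, is SP. Since $R_i(a_i)\le R_i(o)$, inequality (1) gives

$$R(a_i)\le r^*+(1-w_i)d(a_i,o)\le r^*+2(1-w_i)R_i(o).$$

For the first bound, choose the heaviest agent and use $R_i(o)\le r^*/w_i$. For the second, choose agent $i$ with probability $w_i/((1-w_i)\Gamma(w))$. □

## The Lower Bound

The proof has three parts. First, we show that with a continuum of datasets, a unanimous SP rule depends only on the agents' favorite hypotheses. Second, we turn a mechanism that beats Proposition 9 into such a rule, in which the influences of lone dissenters sum to less than one. Third, we show that this forces the problem to be tame.

### Rules on a Continuum of Datasets

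A *type* is a nonzero, finitely supported function $\mu:Y\to\mathbb R_{\ge0}$. Write $\mu\cdot u=\sum_z\mu(z)u(z)$ and $d_a=d(a,\cdot)$, and let $\delta_a$ be the unit mass at $a$.

A point $a\in C$ *minimizes* $\mu$ if $\mu\cdot d_a\le\mu\cdot d_x$ for all $x\in C$. By assumption, every rational type has a minimizer. We call $a$ the *peak* of $\mu$ if, for some $\epsilon>0$,

$$\mu\cdot d_x\ge\mu\cdot d_a+\epsilon\,d(a,x)\quad\text{for all }x\in C.$$

The following facts are immediate from the definitions and from $|d_x-d_a|\le d(a,x)$.

- If $a$ minimizes $\mu$, then $a$ is the peak of $\mu+\epsilon\delta_a$ for every $\epsilon>0$.
- A point of $C$ with at least half the mass of $\mu$ minimizes $\mu$. With more than half, it is the peak.
- Sufficiently small $\ell_1$-perturbations of a type preserve its peak.

Fix a finite set $Z\subseteq Y$ that meets $C$, and let $K=\mathbb R^Z_{>0}$. For $a\in C\cap Z$, let $K_a\subseteq K$ be the set of types with peak $a$. This is a nonempty open convex cone. Its closure contains every type supported in $Z$ that $a$ minimizes.

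A *rule* is a map $f:K^n\to\mathbb R^Z$ such that, for all $i$ and all types,

$$\mu_i\cdot f(\mu_i,\mu_{-i})\le\mu_i\cdot f(\mu_i',\mu_{-i}).\tag{2}$$

As a function of $\mu_i$, the left side is a minimum of linear functions. It is therefore concave, and $f(\mu_i,\mu_{-i})$ is a supergradient.

Fixing the types of some agents leaves a rule for the others. Merging two agents also gives a rule, because a two-agent rule $g$ satisfies

$$\xi\cdot g(\xi,\xi)\le\xi\cdot g(\mu,\xi)\le\xi\cdot g(\mu,\nu).\tag{3}$$

Our first lemma says that agents moving on disjoint parts of a line of types do not interact.

**Lemma 10.** *Let $g$ be a two-agent rule, let $\mu,\nu\in K$, and put $\mu_\tau=(1-\tau)\mu+\tau\nu$. Let $0\le s<s'<t<1$ and*

$$e(\tau)=g(\mu_s,\mu_\tau)-g(\mu_{s'},\mu_\tau).$$

*Then $\mu\cdot e(\tau)$ and $\nu\cdot e(\tau)$ are constant for $\tau\in[t,1]$.*

*Proof.* Let $D(\tau)=\mu_\tau\cdot e(\tau)$ and $\eta(\tau)=(\nu-\mu)\cdot e(\tau)$. By (2) for agent 2, $D$ is a difference of two concave functions that have supergradients throughout $[0,1]$. So $D$ is Lipschitz, and $D'=\eta$ almost everywhere.

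By (2) for agent 1, $\mu_s\cdot e(\tau)\le0\le\mu_{s'}\cdot e(\tau)$. Equivalently,

$$(\tau-s')\eta(\tau)\le D(\tau)\le(\tau-s)\eta(\tau).$$

In particular $\eta\ge0$. Differentiation shows that, on $[t,1]$, the function $D(\tau)/(\tau-s)$ is nondecreasing and $D(\tau)/(\tau-s')$ is nonincreasing. Hence

$$\frac{D(t)}{t-s}\le\eta(\tau)\le\frac{D(t)}{t-s'}\qquad\text{for all }\tau\in[t,1].$$

Together with $D(t)\le(t-s)\eta(t)$, this gives

$$|\eta(\tau)-\eta(t)|\le\frac{s'-s}{t-s'}\,\eta(t).$$

Now divide $[s,s']$ into $L$ equal intervals and apply this estimate to each. Their functions $\eta$ are nonnegative and sum to the original one, so

$$|\eta(\tau)-\eta(t)|\le\frac{s'-s}{L(t-s')}\,\eta(t).$$

Letting $L\to\infty$ shows that $\eta$ is constant on $[t,1]$. Since $D'=\eta$, so is $D(\tau)-\tau\eta=\mu\cdot e(\tau)$. Finally, $\nu\cdot e=\mu\cdot e+\eta$. □

**Lemma 11.** *Let $f$ be a rule such that $f(\mu,\dots,\mu)$ is constant on each cone $K_a$. Then $f$ is constant on each product $K_{x_1}\times\dots\times K_{x_n}$.*

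*Proof.* We first treat a two-agent rule $g$.

*Step 1: $g$ is constant on $K_a\times K_a$.* Let $u$ be its value on the diagonal, and let $\mu,\nu\in K_a$. By (3), the linear function $\xi\mapsto\xi\cdot(g(\mu,\nu)-u)$ is nonnegative on $K_a$. It is nonpositive at $\mu$, because $\mu\cdot g(\mu,\nu)\le\mu\cdot g(\nu,\nu)$. Since $K_a$ is open, the function is zero.

*Step 2: for every $\nu\in K$, the value $\nu\cdot g(\mu,\nu)$ is the same for all $\mu\in K_a$.* Take $\mu^0,\mu^1\in K_a$. Choose $\tau\in(0,\frac12)$ such that $(1-2\tau)\mu+2\tau\nu\in K_a$ for every $\mu$ on the segment between them.

For such a $\mu$, apply Lemma 10 with $(s,s',t)=(0,\tau,2\tau)$. Step 1 gives $e(2\tau)=0$, so $\mu_\tau\cdot g(\mu,\nu)=\mu_\tau\cdot g(\mu_\tau,\nu)$. Thus $\mu$ is an optimal report for the type $\mu_\tau$.

For any $\mu'\in K$, the vector $\Delta=g(\mu,\nu)-g(\mu',\nu)$ therefore satisfies $\mu_\tau\cdot\Delta\le0\le\mu'\cdot\Delta$. It follows that

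$$\tau\,\nu\cdot\Delta\le(1-\tau)(\mu'-\mu)\cdot\Delta.$$

Sum this over $L$ equal steps from $\mu^0$ to $\mu^1$. With $\Delta^*=g(\mu^0,\nu)-g(\mu^1,\nu)$, we obtain

$$\tau\,\nu\cdot\Delta^*\le\frac{1-\tau}{L}(\mu^1-\mu^0)\cdot\Delta^*.$$

Hence $\nu\cdot\Delta^*\le0$. Exchanging $\mu^0$ and $\mu^1$ gives equality.

*Step 3: $g$ is constant on $K_a\times K_b$.* By Step 2 and its mirror image, on this product we may write $\mu\cdot g(\mu,\nu)=V_1(\mu)$ and $\nu\cdot g(\mu,\nu)=V_2(\nu)$. Both functions are concave, and $g(\mu,\nu)$ is a supergradient of each.

Choose $\nu_0\in K_b$ at which $V_2$ is differentiable, and let $u$ be the gradient. Then $g(\mu,\nu_0)=u$ for all $\mu\in K_a$, so $V_1(\mu)=\mu\cdot u$. The only supergradient of this function on the open set $K_a$ is $u$. Thus $g=u$ on the whole product.

For $n>2$ we use the familiar induction by merging agents (see, e.g., Sen 2001). Take $i\ne j$, and fix the other agents' types in their cones. The induction hypothesis, applied with $i$ and $j$ merged, shows that the remaining two-agent rule is constant on the diagonal of each cone. By the two-agent case, moving $\mu_i$ within its cone has no effect. Since $i$ was arbitrary, the lemma follows. □

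### From Mechanisms to Peaks

For a map $F$ on $C^n$, let $G_i(x,y)$ denote its value when agent $i$ is at $x$ and all other agents are at $y$.

**Proposition 12.** *Suppose that $\rho_{\rm det}(w)<2/\max_iw_i-1$ or $\rho_{\rm rand}(w)<1+2/\Gamma(w)$. Then there are a map $F:C^n\to\mathbb R^Y$ and numbers $\lambda_i\ge0$ with $\lambda:=\sum_i\lambda_i<1$ such that:*

- **(F1)** *$F(a,\dots,a)=d_a$.*
- **(F2)** *If $a$ minimizes $\mu$, then $\mu\cdot F(a,x_{-i})\le\mu\cdot F(b,x_{-i})$ for all $i$, $b$ and $x_{-i}$.*
- **(F3)** *If $\mu$, $\nu$ and $\mu+\nu$ have peaks $a$, $b$ and $v$, then $F(a,b)+F(v,v)=F(a,v)+F(v,b)$. Here the displayed arguments belong to any two agents, and the other arguments are fixed arbitrarily.*
- **(F4)** *$G_i(b,a)(a)\le\lambda_i\,d(a,b)$ for all $i$, $a$ and $b$.*

*Proof.* Let $M$ be an SP mechanism whose ratio $\alpha\ge1$ is below the relevant bound. We first work with a fixed finite set $Z$.

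*Passing to a rule.* Fix integers $m_i$ proportional to $w_i$. For each $N$ and each $\mu_i\in K$, choose a list of $Nm_i$ labels in $Z$, in such a way that its empirical distribution tends to $\mu_i/\|\mu_i\|_1$ as $N\to\infty$. Let $f_N(\mu_1,\dots,\mu_n)(z)$ be the expected distance from $z$ to the output of $M$ on these lists.

These numbers lie in $[0,(\alpha+1)\operatorname{diam}Z]$. By Tychonoff's theorem, $(f_N)$ has a cluster point $f$ in the topology of pointwise convergence. Each inequality (2) holds for $f_N$ up to an error tending to zero, so $f$ is a rule.

Similarly, put $\bar\mu=\sum_iw_i\mu_i/\|\mu_i\|_1$ and $u=f(\mu_1,\dots,\mu_n)$. The approximation guarantee and the triangle inequality give

$$\bar\mu\cdot u\le\alpha\,\bar\mu\cdot d_c\quad(c\in C),\qquad 0\le u(z)\le\bar\mu\cdot u+\bar\mu\cdot d_z\quad(z\in Z).\tag{4}$$

*Properties (F1) and (F2).* If every label is $a\in C\cap Z$, then $M$ returns $a$ almost surely. For $\mu\in K_a$ and large $N$, the lists that represent $\mu$ have $a$ as their unique minimizer. Give the agents these lists one at a time. By SP the outcome remains $a$, since each agent could restore its previous report. Thus $f(\mu,\dots,\mu)=d_a$ on $Z$.

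By Lemma 11, $f$ has a constant value $F^Z(x_1,\dots,x_n)$ on each product of cones. This map satisfies (F1). Passing to the closures of the cones in (2) gives (F2) for types supported in $Z$. In the same way, (4) holds for $u=F^Z(x_1,\dots,x_n)$ whenever each $\mu_i$ is supported in $Z$ and minimized by $x_i$.

*Property (F3).* Suppose that $Z$ contains $a,b,v$ and the supports of $\mu$ and $\nu$. After a small perturbation we have $\mu\in K_a$, $\nu\in K_b$ and $\mu+\nu\in K_v$. Apply Lemma 10 with $s=0$, and with $s'<t$ so close to $\frac12$ that $\mu_{s'},\mu_t\in K_v$. This yields

$$\mu\cdot\big(F^Z(a,v)-F^Z(v,v)-F^Z(a,b)+F^Z(v,b)\big)=0.$$

The equation holds for an open set of types $\mu$, so the vector in parentheses is zero.

*Property (F4), randomized case.* Let $u=G_i^Z(b,a)$. Both $a$ and $b$ minimize $\delta_a+\delta_b$, so (F1) and (F2) give $u(a)+u(b)=d(a,b)$. Apply (4) with $c=a$, with $\mu_i=\delta_a+\delta_b$, and with $\mu_j=\delta_a$ for $j\ne i$:

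$$(1-w_i)u(a)+\tfrac12w_id(a,b)\le\tfrac12\alpha w_id(a,b).$$

So we may take $\lambda_i=\frac{(\alpha-1)w_i}{2(1-w_i)}$. Then $\lambda=(\alpha-1)\Gamma(w)/2<1$.

*Property (F4), deterministic case.* Suppose that all agents other than $i$ report only $a$, and that some report of agent $i$ produces $c\ne a$. Give agent $i$ exactly $\lfloor Nm_i/2\rfloor+1$ labels $c$, with the rest equal to $a$. Its unique minimizer is $c$, so SP forces the outcome $c$. The ratio on this dataset is at least $(1-\theta)/\theta$, where $\theta\le w_i/2+1/N$ is the overall fraction of labels equal to $c$. For large $N$ this exceeds $\alpha$.

Hence, for large $N$, the outcome is $a$ whatever agent $i$ reports. It remains $a$ when the other agents switch, one at a time, to lists with unique minimizer $a$. Thus (F4) holds with $\lambda_i=0$.

*Removing $Z$.* Taking $\mu_i=\delta_{x_i}$ and $c=x_1$ in (4) gives

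$$0\le F^Z(x)(z)\le\sum_iw_i\big(\alpha\,d(x_i,x_1)+d(x_i,z)\big),$$

a bound that does not depend on $Z$. Extend $F^Z$ by zero where it is undefined. Let $F$ be a pointwise cluster point of the net $(F^Z)$, with finite sets ordered by inclusion. Each instance of (F1)–(F4), taken one coordinate at a time, is a closed condition on finitely many values, and it holds for all sufficiently large $Z$. It therefore holds for $F$. □

### From Peaks to Medians

Fix $F$ as in Proposition 12. Since both $x$ and $y$ minimize $\delta_x+\delta_y$, property (F2) implies:

$$\text{moving any agent between }x\text{ and }y\text{ preserves }(\delta_x+\delta_y)\cdot F.\tag{5}$$

For $x,y\in C$ define

$$p_i(x,y)=G_i(x,y)(y),\qquad\sigma(x,y)=\frac12\sum_i\big(p_i(x,y)+p_i(y,x)\big).$$

Thus $p_i(x,y)$ measures how far a lone dissenter at $x$ pulls the outcome from a consensus at $y$. A random dictator would give $\sigma=d$. Here, by (F1) and (F4), we have $\sigma(x,x)=0$ and $\sigma\le\lambda d$.

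The next lemma shows that a hypothesis that is optimal for the loss $d$ is also optimal for the loss $\sigma$. Write $\sigma_x=\sigma(x,\cdot)$.

**Lemma 13.** *For all $x,y\in C$, the following identity of functions on $C$ holds:*

$$\sigma_x-\sigma_y=\frac12\sum_i\Big(G_i(x,x)-G_i(y,x)+G_i(x,y)-G_i(y,y)\Big).\tag{6}$$

*Consequently, if $x$ minimizes a type $\mu$ supported in $C$, then $\mu\cdot\sigma_x\le\mu\cdot\sigma_y$ for all $y\in C$.*

*Proof.* Fix $i$, and abbreviate $p=p_i$ and $\langle xyz\rangle=G_i(x,y)(z)$. By (5) and (F1), $\langle xyx\rangle=d(x,y)-p(x,y)$. Apply (5) first to agent $i$, moving between $x$ and $z$, and then to the other agents, moving between $y$ and $z$. This gives

$$\langle xyz\rangle-\langle zyx\rangle=d(z,y)-d(x,y)+p(x,y)-p(z,y),$$

$$\langle xyz\rangle-\langle xzy\rangle=p(x,z)-p(x,y).$$

We use these identities to compute $Q=\langle xyz\rangle-\langle yxz\rangle+d(x,z)-d(y,z)$ in two ways. The route $xyz\to xzy\to yzx\to yxz$ gives

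$$Q=2p(x,z)-2p(y,z)+p(y,x)-p(x,y).$$

The route $xyz\to zyx\to zxy\to yxz$ gives

$$Q=2p(z,x)-2p(z,y)+p(x,y)-p(y,x).$$

Averaging, $Q=p(x,z)+p(z,x)-p(y,z)-p(z,y)$. By (F1), $Q$ is also the $i$th summand of (6), evaluated at $z$. This proves (6). The last claim follows by applying (F2) to both differences in each summand. □

We now reach the main step: pooling two datasets must produce a peak that lies between their peaks.

**Lemma 14.** *If the types $\mu$, $\nu$ and $\mu+\nu$ have peaks $a$, $b$ and $v$, then $v\in[a,b]$.*

*Proof.* Let $\xi=\delta_a+\delta_b$. Define the detour through $x\in C$, under each of the two losses, by

$$\varphi(x)=\xi\cdot(d_x-d_a)\ge0,\qquad\psi(x)=\xi\cdot(\sigma_x-\sigma_a).$$

We must prove that $\varphi(v)=0$. Fix a rational $\kappa$ with $\lambda<\kappa<1$. It suffices to show that

$$\varphi(v)=\psi(v)\le\frac\lambda\kappa\,\varphi(v).$$

*The equality.* For $J\subseteq I$, let $\Phi(J)$ be the value of $\xi\cdot F$ when the agents in $J$ are at $v$ and the rest are at $a$. By (5), moving an agent from $a$ to $b$ does not change this value. So (F3) gives, for distinct $i,j\notin J$,

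$$\Phi(J)+\Phi(J\cup\{i,j\})=\Phi(J\cup\{i\})+\Phi(J\cup\{j\}).$$

Thus $\beta_i=\Phi(J\cup\{i\})-\Phi(J)$ does not depend on $J\not\ni i$. By (F1),

$$\varphi(v)=\Phi(I)-\Phi(\emptyset)=\sum_i\beta_i.$$

By (6),

$$\psi(v)=\frac12\sum_i\Big(\Phi(I)-\Phi(I\setminus\{i\})+\Phi(\{i\})-\Phi(\emptyset)\Big)=\sum_i\beta_i.$$

*The inequality.* We compare the two detours through their slopes, an idea from variational analysis (see, e.g., Daniilidis and Salas 2022). Let $t_k=2\kappa^k$ and $x_0=v$, and let $x_{k+1}$ minimize the rational type $\xi+t_{k+1}\delta_{x_k}$. Then, for all $y\in C$,

$$\varphi(x_{k+1})+t_{k+1}d(x_{k+1},x_k)\le\varphi(y)+t_{k+1}d(y,x_k).\tag{7}$$

Taking $y=x_k$ gives

$$t_{k+1}d(x_k,x_{k+1})\le\varphi(x_k)-\varphi(x_{k+1}).\tag{8}$$

Moreover, $x_k$ minimizes $\xi+t_k\delta_{x_k}$ for every $k$. For $k=0$ this holds because $x_0$ carries at least half the mass. For larger $k$ it follows from (7) and the triangle inequality. Lemma 13 therefore gives

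$$\psi(x_k)\le\psi(y)+t_k\sigma(y,x_k)\le\psi(y)+\lambda t_kd(y,x_k)\qquad(y\in C).\tag{9}$$

With $y=x_{k+1}$, inequalities (8) and (9) yield

$$\psi(x_k)-\psi(x_{k+1})\le\frac\lambda\kappa\big(\varphi(x_k)-\varphi(x_{k+1})\big).$$

Summing, and using $\varphi\ge0$, we get $\psi(v)\le\psi(x_k)+\frac\lambda\kappa\varphi(v)$ for every $k$.

Finally, (9) with $y=a$ gives $\psi(x_k)\le\lambda t_kd(a,x_k)$. This upper bound tends to zero, because $d(a,x_k)\le\varphi(x_k)+d(a,b)\le\varphi(v)+d(a,b)$. □

**Lemma 15.** *If a map $F$ as in Proposition 12 exists, then $(Y,C)$ is tame.*

*Proof.* *Risks are single-peaked.* Let $a$ minimize a rational type $\mu$ of total mass 1, and let $y\in[a,x]$. For rational $\epsilon>0$, put

$$\mu'=\mu+\epsilon\delta_a,\qquad\nu=\delta_x+(1+2\epsilon)\delta_y,$$

and let $v$ minimize $\mu'+\nu$. The types $\mu'$ and $\nu+\epsilon\delta_v$ have peaks $a$ and $y$, and their sum has peak $v$. By Lemma 14, $v\in[a,y]$. Since $y\in[a,x]$, it follows that $d(v,x)=d(v,y)+d(y,x)$. Hence

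$$(\mu'+\nu)\cdot(d_v-d_y)\ge-(1+\epsilon)d(v,y)+(2+2\epsilon)d(v,y).$$

Minimality of $v$ now forces $v=y$. So $(\mu'+\nu)\cdot d_y\le(\mu'+\nu)\cdot d_x$. Letting $\epsilon\to0$ gives $\mu\cdot d_y\le\mu\cdot d_x$.

*Medians exist.* Given $a,b,c\in C$, let $v$ minimize $\zeta=\delta_a+\delta_b+\delta_c$. The types $4\delta_a+2\delta_c+\delta_v$ and $4\delta_b+2\delta_c+\delta_v$ have peaks $a$ and $b$. Their sum, $4\zeta+2\delta_v$, has peak $v$. By Lemma 14, $v\in[a,b]$. By symmetry, $v$ lies in all three intervals. Call any point with this property a median of $a,b,c$.

*Medians are unique.* For every $x$, the value $\zeta\cdot d_x$ is at least half the perimeter of the triple $a,b,c$, with equality exactly at its medians. So the medians are exactly the minimizers of $\zeta$. They all have the same distance from $a$, namely $\frac12(d(a,b)+d(a,c)-d(b,c))$.

Let $v$ and $v'$ be two medians of $a,b,c$, and let $y$ be a median of $a,v,v'$. Since $y\in[v,v']$, single-peakedness shows that $y$ minimizes $\zeta$. Thus $d(a,y)=d(a,v)=d(a,v')$. As $y$ lies in both $[a,v]$ and $[a,v']$, we conclude that $v=y=v'$. □

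*Proof of Theorem 3.* Part (b) follows from Propositions 9 and 12 and Lemma 15. The upper bounds in (a) are Theorems 7 and 8.

Suppose that one of these two bounds could be improved at $w=(\frac12,\frac12)$. Then Proposition 12 applies. For distinct $a,b\in C$, let $u=F(a,b)$. By (5), (F1) and (F4),

$$d(a,b)=u(a)+u(b)\le(\lambda_2+\lambda_1)\,d(a,b)<d(a,b),$$

a contradiction. □

## Two Classification Settings

We first consider the case in which every constant hypothesis is allowed.

**Corollary 16.** *If $C=Y$ and risk minimizers exist, then case (a) of Theorem 3 holds exactly when $Y$ is a median space.*

*Proof.* We need only check that risks on a median space are single-peaked. Let $a$ minimize the risk of a list, and let $y\in[a,x]$. Apply Fact 4 to the labels together with $a$, $x$ and $y$.

Any two strict majority bits of the list occur together in some label. By Lemma 5, some point has all the strict majority bits. Since the risk is a sum over coordinates, every minimizer has them, and in particular $a$ does. Passing from $x$ to $y$ only changes bits to those of $a$, so it cannot increase the risk. □

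For example, ordinal scales, tree hierarchies and their $\ell_1$-products fall under case (a). Three or more labels under the 0–1 loss fall under case (b). So do rankings of three or more items under the Kendall distance, because three rankings with a cyclic majority have no median.

We next turn to binary classifiers that are not constant. Let $X$ be a finite set of inputs, and let $C\subseteq\{0,1\}^X$ be a concept class with $|C|\ge2$. Agent $i$ holds $m_i$ examples at each input, and different copies of an input may carry different labels. Arrange these examples into $m_i$ complete labelings of $X$. Up to a factor of $|X|$ in the risk, this is our setting with $Y=\{0,1\}^X$ and the Hamming distance.

Call $C$ a *product of two-function classes* if there are a concept $c_0$ and disjoint nonempty blocks $X_1,\dots,X_r\subseteq X$ such that $C$ consists of the $2^r$ concepts obtained from $c_0$ by flipping any collection of blocks.

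**Corollary 17.** *In this shared-input setting, case (a) of Theorem 3 holds exactly when $C$ is a product of two-function classes.*

*Proof.* A product is a weighted cube, and its risk functions are sums over the blocks. It is therefore tame.

Conversely, suppose that the problem is tame, so that $C$ is closed under bitwise majority. Set aside the inputs on which all concepts agree. Put two of the remaining inputs in the same block if their labels are always equal or always opposite, and choose a representative of each block.

On any two representatives, $C$ realizes at least three of the four label patterns. Suppose that one pattern is missing, say $11$. Choose concepts $a$, $x$ and $c$ with patterns $10$, $01$ and $00$. Then $y=\mathrm{med}(a,x,c)$ lies in $[a,x]$ and has pattern $00$. Consider two labelings that both show $11$ on these inputs and are opposite to each other elsewhere. Both $a$ and $x$ minimize the risk of this list, and $y$ does not. This contradicts single-peakedness.

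So every two representatives realize all four patterns. By Lemma 5, the representatives jointly realize every pattern, and $C$ is a product. □

In particular, every class whose size is not a power of two falls under case (b). So does every class that realizes exactly three patterns on some pair of inputs, as thresholds on a line do.

## Conclusions

We classified the strategyproof approximation ratios for constant hypotheses under metric losses, whenever risk minimizers exist and datasets may be arbitrarily large. The two-function guarantees of 3 and 2 extend exactly to median classes with single-peaked risks. For all other classes, and for every weight vector, no deterministic mechanism improves on a dictator and no randomized mechanism improves on a random dictator.

The lower bound uses compactness, so it does not say how many points per agent are needed to approach these ratios. Finding that rate for a given metric, and extending the classification to losses that are not metrics, are natural next steps.
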